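# Refining a Self-Targeting Candidate: Exponential Slowdown and Convergence at the Speed of the Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stramer and Tweedie (1999b) obtained uniformly ergodic Metropolis-Hastings algorithms from a "hybrid" discretization of Langevin-type diffusions with a fixed step $h$. We ask whether these algorithms converge as fast as the diffusion when $h\to0$. We extend the candidate to $\mathbb R^d$, and assume that $-\log\pi$ and the scalar diffusion coefficient $\sigma^2$ are asymptotic, with two derivatives, to positive homogeneous functions of degrees $\beta>0$ and $\gamma\ge0$. For normal candidates and $\beta>2$ there is a critical exponent $\beta_c\in[9.8,9.83)$, independent of the dimension and of the shape of the target. If $\gamma=0$ and $\beta<\beta_c$, the worst-case mixing time has order $1/h$. If $\gamma>0$ or $\beta>\beta_c$, its *logarithm* has order $h^{-\kappa}$, where $\kappa=\max\{1,\beta/(\beta+\gamma-2)\}$. For $t$ candidates with finite variance, capped in the far tail, there is no slowdown: whenever $\beta+\gamma>2$, the worst-case distance to $\pi$ after $\lfloor t/h\rfloor$ steps converges to that of the diffusion at time $t$.

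**Keywords:** Metropolis-Hastings algorithms, Langevin diffusions, uniform ergodicity, step size, mixing time, spectral gap

**AMS Subject Classification:** 60J05, 60J22, 60J60, 65C05

## 1. Introduction

A standard way to design a Metropolis-Hastings algorithm is to choose a diffusion that converges quickly to the target and use a discretization of it as the candidate. One then hopes that $t/h$ steps of size $h$ will do the work of the diffusion over time $t$. In this paper we test that hope for the self-targeting candidates of Stramer and Tweedie (1999a, 1999b).

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$. A move from $x$ to $y$, drawn from a candidate density $q(x,y)$, is accepted with probability

$$\alpha(x,y)=1\wedge e^{\Lambda(x,y)},\qquad \Lambda(x,y)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$

For a positive function $\sigma$, the diffusion to be discretized is

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad b=-\tfrac12\sigma^2\nabla U+\sigma\nabla\sigma. \tag{1}$$

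We write $S_t$ for its transition law. Put $\phi(z)=(1-e^{-z})/z$, with $\phi(0)=1$, and

$$k(x)=-\frac{x\cdot b(x)}{|x|^2},\qquad s(x)=hk(x),\qquad \theta(x)=\frac{\sqrt h\,|b(x)|}{\sigma(x)}.$$

The *hybrid candidate* from $x$ is $Y=\mu_x+\sqrt{v_x}\,\xi$, where, outside a fixed ball about the origin,

$$\mu_x=e^{-s}x+w_x,\qquad w_x=he^{-\theta^2}(b+kx),\qquad v_x=h\sigma^2\phi(2s). \tag{2}$$

Inside the ball we allow any measurable choice satisfying, uniformly,

$$\mu_x=x+hb(x)+O(h^2),\qquad v_x=h\sigma^2(x)(1+O(h)). \tag{3}$$

Then (3) holds on every compact set. If $d=1$, then $w_x=0$ and (2) is equation (8) of Stramer and Tweedie (1999b). The term $w_x$ is our extension to higher dimensions, and supplies the tangential part of the drift.

The noise $\xi$ is either standard normal, or a spherical $t$ variable with a fixed number $\nu>2$ of degrees of freedom, scaled to have identity covariance. Where $s\ge1$ we replace $v_x$ by $v_x\wedge K$, for a fixed $K>0$. The $t$ noise and the idea of a cap are also due to Stramer and Tweedie, whose capped version applies it at every $x$. Following them, we call the Metropolis-adjusted diffusion algorithm the MADA chain. Its transition law is $P_h$, and $a_h(x)=\mathsf E\,\alpha(x,Y)$ is its acceptance probability.

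With $\|\cdot\|$ the total variation distance (the supremum over sets), define

$$\Delta_h(t)=\sup_x\|P_h^{\lfloor t/h\rfloor}(x,\cdot)-\pi\|,\qquad \Delta(t)=\sup_x\|S_t(x,\cdot)-\pi\|.$$

The mixing time $T_h$ is the least $n$ with $\Delta_h(nh)\le1/4$. The spectral gap is $\mathrm{Gap}_h=1-\|P_h-\pi\|_2$, where $\|\cdot\|_2$ is the operator norm on $L^2(\pi)$. We say that the chain *keeps pace* with the diffusion if, for every $t>0$,

$$\Delta_h(t)\to\Delta(t)\quad\text{and}\quad\|P_h^{\lfloor t/h\rfloor}-S_t\|_2\to0,\qquad h\to0. \tag{4}$$

Suppose that $U$ grows like $|x|^\beta$ and $\sigma^2$ like $|x|^\gamma$. For $d=1$ and $\beta>2$, Theorem 4.1 of Stramer and Tweedie (1999b) shows that the normal candidate gives a uniformly ergodic chain for all $\gamma\ge0$ and $h>0$. It does not say how the rate depends on $h$.

Most of what is known about that dependence concerns the Euler candidate, which is not geometrically ergodic when $\beta>2$ (Roberts and Tweedie (1996a)). For such targets Bou-Rabee and Hairer (2013) obtain a rate uniform in $h$, from bounded sets of starting points and up to a residual error exponentially small in a power of $1/h$. Durmus and Moulines (2022) remove the residual, in a weighted norm, but require $\nabla U$ to be globally Lipschitz. Fathi and Stoltz (2017) study modified candidates on compact spaces. Local linearization and implicit schemes for light tails are treated by Roberts and Stramer (2002), Casella *et al.* (2011) and Dobson *et al.* (2026), who consider geometric ergodicity at fixed $h$. We know of no earlier bound for a Metropolis-adjusted Langevin-type scheme on $\mathbb R^d$ that is uniform in both the starting point and the step.

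Under the homogeneity assumption B2 below, we show that for $\beta>2$ the normal candidate keeps pace if $\gamma=0$ and $\beta<\beta_c\approx9.82$. If $\gamma>0$ or $\beta>\beta_c$ it is exponentially slow (Theorem 4.1). Thus, for these targets, speeding up the diffusion with any $\gamma>0$ ruins the worst-case behavior of the algorithm at small steps. The $t$ candidate keeps pace under the weaker assumption B1, which requires neither convexity nor homogeneity (Theorem 5.1).

## 2. The Cost of a Small Step: An Example

Take $d=1$, $\pi(x)\propto e^{-x^4}$ and $\sigma^2(x)=1+x^2$, so that $k(x)=2x^2(1+x^2)-1$. Use (2) on the whole line, with normal noise and no cap.

From $x=4$ the candidate lands near zero, and $U$ falls by about $256$. When $h=0.1$, the reverse move from zero has log-density about $-72$, so the move is accepted.

Now refine the step to $h=0.01$. For $|y|\le0.8$ we have $|\mu_y|\le0.81$ and $0.009\le v_y\le0.0168$, whence

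$$\frac{\pi(y)q(y,4)}{\pi(4)}\le5\exp\Big(256-\frac{3.19^2}{0.0336}\Big)<10^{-19}.$$

The candidate has mean in $(0,0.018)$ and standard deviation below $0.1252$, so $\mathsf P(|Y|>0.8)<5\times10^{-10}$. The chain therefore waits at $x=4$ for more than $10^9$ steps on average.

From $x=10$, with the same $h$, the gain is about $10^4$ and the reverse move costs only about $5000$, so the move to zero is accepted again. The trap occupies an intermediate range of $x$, and an analysis which lets $|x|\to\infty$ at fixed $h$ does not see it.

## 3. Comparing the MADA Chain with its Diffusion

We first reduce (4) to a statement about acceptance probabilities. Throughout, $h$ is small, and $c,C$ are positive constants independent of $x$ and $h$. We assume $U,\sigma\in C^2$, normalize $U$ so that $U\ge1$, and write $L=\log U$.

**Condition B1:** For all large $|x|$,

$$x\cdot\nabla U\ge cU,\qquad |x||\nabla U|+|x|^2|\nabla^2U|\le CU,\qquad |x||\nabla\sigma|+|x|^2|\nabla^2\sigma|\le C\sigma,$$

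and $k(x)\ge k_*(L(x))$, where $k_*$ is positive and nondecreasing with $\int^\infty dl/k_*(l)<\infty$.

Under B1 we have $2x\cdot b+d\sigma^2\le0$ for large $|x|$. Hence (1) is a non-explosive elliptic diffusion. By standard theory it is reversible for $\pi$ and converges to $\pi$ in total variation from each point (Kent (1978), Has'minskii (1980)).

Put $\varepsilon=\sqrt h\,\sigma/|x|$. For large $|x|$, B1 gives $L\asymp\log|x|$, $|\log\sigma|\le C\log|x|$ and

$$k\asymp\frac{|b|}{|x|}\asymp\frac{\sigma^2U}{|x|^2},\qquad\theta\asymp\varepsilon U,\qquad s\asymp\varepsilon\theta\asymp\frac{\theta^2}{U}. \tag{5}$$

The logarithms of $U,\sigma,k,\theta$ have gradients $O(1/|x|)$. These functions therefore vary by bounded factors on $B_x=\{y:|y-x|\le|x|/2\}$.

The next result plays the part of Theorem 3.1 of Stramer and Tweedie (1999b), but is uniform in $h$.

**THEOREM 3.1.** *Assume B1, with either noise, and suppose that*

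$$\liminf_{h\to0}\ \inf_x a_h(x)>0. \tag{6}$$

*Then the chain keeps pace with the diffusion. For all small $h$ and all $n$,*

$$\sup_x\|P_h^n(x,\cdot)-\pi\|\le Ce^{-cnh}. \tag{7}$$

*Moreover $T_h\asymp1/h$ and $\mathrm{Gap}_h/h\to\lambda$, where $\lambda>0$ is the spectral gap of the diffusion.*

The proof needs two lemmas and some notation. Let $f=e^{-\psi}$ be the density of $\xi$. Put $m_x=(\mu_x-x)/\sqrt{v_x}$ and $Z=\xi+m_x$, so that $Y=x+\sqrt{v_x}Z$. For $y=x+\sqrt{v_x}z$ and $\omega=\sqrt{v_x/v_y}$,

$$\Lambda(x,y)=U(x)-U(y)+d\log\omega+\psi(z-m_x)-\psi(\omega z+m_y). \tag{8}$$

Let $N(z)=(1+|z|)^2$ for normal noise and $N(z)=1$ for $t$ noise. In both cases $\mathsf E(1+|\xi|)^2N(\xi)<\infty$, and for bounded $m,m',\log\omega$,

$$|\psi(z-m)-\psi(\omega z+m')|\le C(|m|+|m'|+|\log\omega|)N(z). \tag{9}$$

For $t$ noise this holds because $\nabla\psi$ and $z\cdot\nabla\psi$ are bounded.

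**LEMMA 3.2.** *Assume B1. Then $a_h\to1$ locally uniformly. The map $(t,x)\mapsto S_t(x,\cdot)$ is continuous in total variation on $(0,\infty)\times\mathbb R^d$, and $\|P_h^{\lfloor t/h\rfloor}(x,\cdot)-S_t(x,\cdot)\|\to0$ locally uniformly there.*

**Proof:** Let $x$ range over a compact set. By (3), (8) and (9),

$$1-\alpha(x,Y)\le C\sqrt h\,(1+|Z|)N(Z) \tag{10}$$

if $|Y-x|\le1$, and the bound is trivial otherwise. Thus $a_h\to1$. For bounded $\xi$, Taylor expansion of (8) gives $\Lambda=\sqrt h\,\ell+O(h)$, where

$$\ell=-\xi\cdot(\sigma\nabla U+d\,\nabla\sigma)-\nabla\psi(\xi)\cdot\big(2b/\sigma-(\xi\cdot\nabla\sigma)\xi\big).$$

Integration by parts gives $\mathsf E[\xi_i\partial_j\psi]=\delta_{ij}$ and $\mathsf E[\xi_i\xi_j\,\xi\cdot\nabla\psi]=(d+2)\delta_{ij}$. Since $\ell$ is odd in $\xi$,

$$2\mathsf E[\xi(\ell\wedge0)]=\mathsf E[\xi\ell]=-\sigma\nabla U+2\nabla\sigma-2b/\sigma=0.$$

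Using (10) for domination, we obtain, locally uniformly,

$$h^{-1}\mathsf E[\alpha\,(Y-x)]\to b,\qquad h^{-1}\mathsf E[\alpha\,(Y-x)(Y-x)^{\top}]\to\sigma^2I.$$

Also $h^{-1}\mathsf E[|Y-x|^2;|Y-x|>\delta]\to0$ for each $\delta>0$. These three limits and the well-posedness of (1) imply that the interpolated chains started from $x_h\to x$ converge weakly on path space to the diffusion (Stroock and Varadhan (1979), Theorem 11.2.3).

We upgrade this to total variation by the method of Nash (1958); compare Stroock and Zheng (1997). Let $n_hh\to t>0$, and let $B$ be a large ball. Restrict the law of the chain at time $n$ to the event that its first move is accepted and it has not left $B$. Let $f_n$ be the density of this measure with respect to $\pi$, and let $u_n=\int f_n^2\,d\pi$. Then $u_1\le Ch^{-d/2}$ and $f_{n+1}=1_BP_h1_Bf_n$. This operator is a self-adjoint contraction, so both $u_n$ and $u_n-u_{n+1}$ are nonincreasing.

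Near $B$, the density of $P_h(x,\cdot)$ is at least $ch^{-d/2}$ for $|y-x|\le2\sqrt h$. Hence that of $P_h^2(x,\cdot)$ is at least $ch^{-d/2}$ for $|y-x|\le\sqrt h$. Plancherel's identity gives

$$u_n-u_{n+1}\ge\tfrac12\iint(f_n(x)-f_n(y))^2\pi(dx)P_h^2(x,dy)\ge c\int(h|\zeta|^2\wedge1)|\hat f_n(\zeta)|^2d\zeta. \tag{11}$$

As $|\hat f_n|\le C$, it follows that $u_n\le C\varrho^d+C(u_n-u_{n+1})/(h\varrho^2)$ for $\varrho\le h^{-1/2}$. Taking $\varrho$ to be a small multiple of $u_n^{1/d}$ gives $u_n-u_{n+1}\ge chu_n^{1+2/d}$, and so $u_{n+1}\le C(nh)^{-d/2}$.

By monotonicity of the differences, $u_{n_h}-u_{n_h+1}\le Ch$. Then (11) gives $\int_{|\zeta|>\varrho}|\hat f_{n_h}|^2\le C\varrho^{-2}$ for $\varrho\le h^{-1/2}$. Along any sequence $h\to0$, the functions $f_{n_h}$ are therefore relatively compact in $L^2(B)$.

The discarded mass is arbitrarily small for large $B$ and small $h$. So the laws $P_h^{n_h}(x_h,\cdot)$ are relatively compact in total variation, and they converge in that norm to their weak limit $S_t(x,\cdot)$. Since the sequences were arbitrary, the limit is continuous and the convergence is locally uniform. ■

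For a large number $l_0$, put

$$D=\{L\le l_0\},\qquad G(l)=\int_0^l\frac{du}{k_*(u\vee l_0)},\qquad V=G\circ L.$$

The set $D$ is compact and $G$ is concave. Since $1/k_*$ is monotone and integrable, $\sup G\to0$ as $l_0\to\infty$.

**LEMMA 3.3.** *Assume B1.*

*(i) For each $\Theta$ there is $c>0$ such that $a_h(x)\ge c$ and $P_hL(x)-L(x)\le-cs$ whenever $\theta\le\Theta$ and $|x|$ exceeds a radius depending on $\Theta$.*

*(ii) For each $a_0>0$ there is $c>0$ such that, for all large $l_0$ and all small $h\le1/k_*(l_0)$, we have $P_hV(x)\le V(x)-ch$ at every $x\notin D$ with $a_h(x)\ge a_0$.*

**Proof:** For large $|x|$ and every $y$,

$$L(y)-L(x)\le\nabla L(x)\cdot(y-x)+CL(x)|y-x|^2/|x|^2. \tag{12}$$

On $B_x$ this is Taylor's theorem. Outside $B_x$ it follows from $L(y)\le C\log(2+|y|)$ and $|\nabla L(x)|\le C/|x|$.

(i) Here constants may depend on $\Theta$. By (5), $s$ and $\varepsilon$ are small. On $B_x$ we have $|m_y|\le C\theta$, $|\nabla m_y|\le C\theta/|x|$ and $|\nabla\log v_y|\le C/|x|$. Put $g=\sqrt{v_x}\nabla U(x)$, so that $|g|\asymp\theta$, and freeze the coefficients in (8):

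$$\Lambda_0(z)=-g\cdot z+\psi(z-m_x)-\psi(z+m_x),\qquad\alpha_0=1\wedge e^{\Lambda_0}.$$

For bounded $z$ we have $\Lambda=\Lambda_0+O(\theta/U)$, which already gives $a_h\ge c$.

For all $z$, both $1-\alpha$ and $1-\alpha_0$ are at most $C\theta(1+|z|)N(z)$. This follows from (9), except that for $y\notin B_x$ the bound on $1-\alpha$ is trivial. Splitting at a large fixed value of $|Z|$, we get $\mathsf E[|Z||\alpha-\alpha_0|]=o(\theta)$ as $|x|\to\infty$, uniformly in $\theta\le\Theta$.

The function $p_0(z)=f(z-m_x)\alpha_0(z)$ satisfies $p_0(-z)=e^{g\cdot z}p_0(z)$, and is bounded below on the unit ball. Hence

$$\mathsf E[\alpha_0\,g\cdot Z]=\tfrac12\int g\cdot z\,(1-e^{g\cdot z})p_0(z)\,dz\le-c\theta^2.$$

Now (12) and (5) give $P_hL-L\le(-c+o(1))\theta^2/U+CL\varepsilon^2\le-cs$.

(ii) Let $y_0=e^{-s}x$, and fix a radius $r_1$ beyond which B1 holds. If $|y_0|\ge r_1$, then $L(y_0)\le L(x)-cs$. We have $|w_x|\le\varepsilon|x|\theta e^{-\theta^2}$, so that $|Y-y_0|\le\varepsilon|x|(1+|\xi|)$. Apply (12) at $y_0$. For any fixed $s_1$ and large $|x|$, this gives

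$$L(Y)-L(x)\le-cs+C_{s_1}s\Big(\frac1\theta+\frac LU\Big)(1+|\xi|)^2,\qquad s\le s_1. \tag{13}$$

When $s\ge1$ we have $v_x\le K$ and $|w_x|\le Cs|x|e^{-csU}\le C$. As $L$ is globally Lipschitz,

$$L(Y)\le L(x)-cs+C(1+|\xi|),\qquad s\ge1,\ |y_0|\ge r_1, \tag{14}$$

$$L(Y)\le C(1+|\xi|),\qquad s\ge1,\ |y_0|<r_1. \tag{15}$$

Multiply (13) and (14) by $\alpha$ and take expectations. Choose first $s_1$, then $\Theta$, and then $l_0$ large, and use (i) where $\theta\le\Theta$. We find $P_hL-L\le-cs$ unless $s>s_1$ and $|y_0|<r_1$. Concavity then gives

$$P_hV(x)-V(x)\le-cs/k_*(L(x))\le-ch.$$

In the remaining case, (15) gives $P_hV-V\le(C-a_0l_0)/k_*(l_0)\le-h$. ■

**Proof of Theorem 3.1:** Write $n(t)=\lfloor t/h\rfloor$, and let $\tau_D$ be the hitting time of $D$. By Lemma 3.3(ii) and optional stopping, for each $\delta>0$ there is a compact $D$ with $\sup_x\mathsf E_x\tau_D\le\delta/h$ for small $h$. The strong Markov property and Lemma 3.2 give, for $t,t'>0$,

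$$\Delta(t)\le\liminf_h\Delta_h(t),\qquad\limsup_h\Delta_h(t+t')\le\frac\delta{t'}+\sup_{y\in D}\|S_t(y,\cdot)-\pi\|. \tag{16}$$

Letting $\delta\to0$ shows that $\limsup_h\Delta_h(t+t')\le\Delta(t)$. With $i=n(t+t')-n(t)$, stopping at $\tau_D$ also gives

$$\Delta_h(t)-\Delta_h(t+t')\le\frac{2\delta}t+\sup\|P_h^{j+i}(y,\cdot)-P_h^j(y,\cdot)\|,$$

where the supremum is over $y\in D$ and $n(t)-n(t/2)\le j\le n(t)$. By Lemma 3.2 the right side vanishes as $h\to0$, $t'\to0$ and $\delta\to0$ in turn. Thus $\Delta_h(t)\to\Delta(t)$.

The same stopping argument shows that for each $\delta>0$ there is a compact $D'$ with $\inf_xP_h^{n(t)}(x,D')\ge1-\delta$ for small $h$. This bound passes to $S_t$. The operator $E_h=P_h^{n(t)}-S_t$ is self-adjoint, so

$$\|E_h\|_2\le\|1_{D'}E_h\|_2+\|E_h(1-1_{D'})\|_2.$$

On $L^\infty(\pi)$ the two operators on the right have norms $o(1)$ and at most $2\delta$. On $L^1(\pi)$ both have norm at most $2$. Riesz-Thorin interpolation completes the proof of (4).

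By Dini's theorem, the last term of (16) tends to zero as $t\to\infty$. Hence $T_h\le C/h$, and (7) follows by submultiplicativity. Interpolation also gives $\|P_h^n-\pi\|_2\le2\Delta_h(nh)$, whether or not (6) holds, so that

$$\mathrm{Gap}_h\ge1/(2T_h). \tag{17}$$

Finally (4) gives $(1-\mathrm{Gap}_h)^{n(1)}\to e^{-\lambda}$. With (17), this shows that $\mathrm{Gap}_h/h\to\lambda>0$ and $T_h\ge c/h$. ■

## 4. Normal Candidates and the Critical Exponent

To decide whether (6) holds for normal noise we need the shape of the tails.

**Condition B2:** There are $\beta>0$ and $\gamma\ge0$, with $p=\beta+\gamma-2>0$, such that

$$r^{-\beta}U(rz)\to H(z),\qquad r^{-\gamma}\sigma^2(rz)\to A(z),\qquad r\to\infty,$$

in $C^2$ on compact subsets of $\mathbb R^d\setminus\{0\}$, where $H$ and $A$ are positive.

The limits are homogeneous, and $r^{-p}k(rz)\to k_\infty(z)=\beta A(z)H(z)/(2|z|^2)$ locally in $C^1$. Thus B2 implies B1, with $k_*(l)=ce^{pl/\beta}$.

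**THEOREM 4.1.** *There is a universal constant $\beta_c\in[9.8,9.83)$ with the following property. Assume B2 with $\beta>2$, and let the noise be normal.*

*(i) If $\gamma=0$ and $\beta<\beta_c$, all the conclusions of Theorem 3.1 hold.*

*(ii) If $\gamma>0$ or $\beta>\beta_c$, then as $h\to0$,*

$$\log T_h\asymp\log(1/\mathrm{Gap}_h)\asymp h^{-\kappa},\qquad\kappa=\max\{1,\beta/p\}.$$

We assume B2, $\beta>2$ and normal noise for the rest of this section. Put $r=h^{-1/p}$, so that $s\asymp(|x|/r)^p$ for large $|x|$. Where $s\ge1$, (2) gives $v_x\asymp|x|^{2-\beta}$, so the cap is inactive for small $h$. We treat separately the zones where $|x|/r$ is moderate, small and large.

In the middle zone, $\mu_{rz}/r\to e^{-k_\infty(z)}z$ and $r^{\beta-2}v_{rz}\to A(z)\phi(2k_\infty(z))$. Hence, locally uniformly in $z,z'\ne0$,

$$r^{-\beta}\log\frac{\pi(rz')q(rz',rz)}{\pi(rz)}\to I(z,z'):=H(z)-H(z')-\frac{|z-e^{-k_\infty(z')}z'|^2}{2A(z')\phi(2k_\infty(z'))}. \tag{18}$$

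This is a small-noise limit of the acceptance ratio, of the kind studied by Bou-Rabee *et al.* (2014). When $\gamma=0$, homogeneity gives, with $s=k_\infty(z)$,

$$I(z,e^{-s}z)=H(z)(1-e^{-\beta s})\big(1-R(\beta,s)\big), \tag{19}$$

where

$$R(\beta,s)=\frac{\beta(1-e^{-s-u})^2}{4s\,\phi(2u)(1-e^{-\beta s})},\qquad u=se^{-(\beta-2)s}.$$

The function $R$ is the cost of the reverse move divided by the gain in $\log\pi$. It involves neither $d$, $H$ nor $A$, which is why the threshold is universal.

**LEMMA 4.2.** *Let $\beta_c=\inf\{\beta>2:R(\beta,s)\ge1\text{ for some }s>0\}$. Then $9.8\le\beta_c<9.83$, and for every $\beta>\beta_c$ there is $s$ with $R(\beta,s)>1$.*

**Proof:** The function $\chi(z)=(1-e^{-z})^2/z$ increases up to the positive root $z=1.256\ldots$ of $e^z=1+2z$, and then decreases. Its maximum lies in $(0.4072,0.4073)$. Since $R\ge\beta\chi(s)/4$, we have $\sup_sR>1$ for $\beta\ge9.824$.

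Now suppose that $\beta\le9.83$ and $R(\beta,s)\ge1$. We show that $\partial_\beta R>0$ at this point. Put $t=(\beta-2)s$ and $y=e^{-t}$. As $\phi(z)=\int_0^1e^{-za}da$, the inequalities of Cauchy-Schwarz and Chebyshev give $\phi(s+u)^2\le\phi(2s)\phi(2u)$ and $\phi(2s+t)\ge\phi(2s)\phi(t)$. Hence

$$1\le R=\frac{(1+y)^2\phi(s+u)^2}{4\phi(2u)\phi(2s+t)}\le\frac{t(1+y)^2}{4(1-y)}.$$

The function $j(t)=4(1-y)/(1+y)^2-t$ has derivative $(1-y)(y^2+8y-1)/(1+y)^3$, so it rises and then falls. Since $j(0)=0$ and $j(3.5)>0.15$, we must have $t>3.5$ and $y<0.0302$.

From $1/\phi(2u)\le1+2u$ and $s+u<\beta s$ we get $1\le\beta/(4s)+\beta y/2$, so $s<3$. From $\phi(2u)\ge e^{-u}$ and $(1+y)/(1-y)\le e^{2.01y}$ we get

$$1\le R\le\tfrac14\beta\,\chi(s+u)\,e^{(2.01+s)y}. \tag{20}$$

This forces $\beta>8$, so $s<t/6$ and $\beta s<4t/3$. Using $0<-\phi'/\phi\le1/2$,

$$\begin{aligned}\beta\,\partial_\beta\log R&=1-\frac{\beta s}{e^{\beta s}-1}-2\beta su\Big(\frac1{e^{s+u}-1}-\frac{\phi'(2u)}{\phi(2u)}\Big)\\&\ge1-\frac t{e^t-1}-\frac{4t}3\Big(2+\frac t6\Big)e^{-t}>\frac12.\end{aligned}$$

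The last step holds because both subtracted terms decrease for $t\ge3.5$. Thus, for fixed $s$, once $R$ reaches $1$ it exceeds $1$ for all larger $\beta\le9.83$.

It remains to exclude $R(9.8,s)\ge1$. Consider the ranges $s\le0.7$, $0.7\le s\le1$ and $s\ge1$, with $t>3.5$. On these, $\chi(s+u)$ is at most $0.368$, $0.401$ and $0.4073$ respectively, and $(2.01+s)y$ is at most $0.082$, $0.012$ and $0.0013$. The right side of (20) is then at most $0.98$, $0.995$ and $0.9992$, a contradiction. ■

The inner zone contains no trap.

**LEMMA 4.3.** *There are $\delta_0,a_0>0$ such that $a_h(x)\ge a_0$ for all $|x|\le\delta_0r$ and all small $h$.*

**Proof:** By Lemmas 3.2 and 3.3(i) we may assume that $\theta$ and $|x|$ are large. The choice of $\delta_0$ makes $s$ as small as we wish. Let $y_0=e^{-s}x$, $u=s(y_0)$ and $\zeta=(e^{-u}y_0-x)/\sqrt{v_{y_0}}$, so that $|\zeta|\le C\theta$.

Put $J=x\cdot\nabla U$. By B2, the radial logarithmic derivatives of $J$, $k$ and $\sigma^2$ tend to $\beta$, $p$ and $\gamma$. Therefore, as $s\to0$ and $|x|\to\infty$,

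$$U(x)-U(y_0)=Js\big(1-\tfrac12\beta s+o(s)\big),\qquad u=s\big(1-ps+o(s)\big),$$

$$\frac{|\zeta|^2}2=\frac{|x|^2(1-e^{-s-u})^2}{2h\sigma^2(y_0)\phi(2u)}=\frac{2|x|^2s^2}{h\sigma^2(x)}\big(1-(\beta-1)s+o(s)\big).$$

Since $2|x|^2s/(h\sigma^2)=J+O(1)$,

$$\Lambda_*:=U(x)-U(y_0)-\tfrac12|\zeta|^2=Js^2\big(\tfrac12\beta-1+o(1)\big)+O(s)\ge c\theta^2s-C.$$

Now let $|\xi|\le1$. Then $s(Y)/u$ and $v_Y/v_{y_0}$ are $1+O(\varepsilon)$, while $w_x$ and $w_Y$ are $O(\varepsilon|x|/\theta)$. Using (5),

$$\frac{\mu_Y-x}{\sqrt{v_Y}}=\zeta+e^{-u}\sqrt{v_x/v_{y_0}}\,\xi+O(s+1/\theta),$$

$$U(Y)=U(y_0)+\sqrt{v_x}\,\nabla U(y_0)\cdot\xi+O(1).$$

Thus $\Lambda(x,Y)=\Lambda_*+g_*\cdot\xi+O(1+\theta s)$, for a vector $g_*$ not depending on $\xi$. When $\theta$ is large, $\Lambda\ge-C$ on the half of the unit ball where $g_*\cdot\xi\ge0$. ■

For the outer zone, when $\gamma>0$, define

$$\rho_\eta(x)=\big(\eta|x|^{2-\beta}/h\big)^{1/\gamma}=\eta^{1/\gamma}\,r\,(|x|/r)^{-(\beta-2)/\gamma}.$$

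Up to the constant $\eta$, this is the radius at which the candidate becomes wide enough to make the return to $x$ affordable.

**LEMMA 4.4.** *(i) For each $\delta\in(0,1]$ there is $M$ such that, for $|x|\ge Mr$, the probability $P_h(x,\{|y|\le\delta r\})$ is at least $c$ if $\gamma=0$, and at least $\exp(-Ch^{-\kappa})$ if $\gamma>0$.*

*(ii) If $\gamma>0$, there are $\eta$ and $M$ such that $a_h(x)\le C\exp(-c\rho_\eta^{2-\gamma}/h)$ whenever $|x|\ge Mr$ and $\rho_\eta\ge1$.*

**Proof:** For $|x|\ge Mr$ we have $v_x\asymp|x|^{2-\beta}$ and $|\mu_x|\le C|x|e^{-cs}$. So $|\mu_x|/r$ decays faster than any power of $|x|/r$. For $|y|\le r$ we have $v_y\asymp h(1+|y|)^\gamma$ and $|\mu_y|\le Cr$.

(i) Take $\eta$ large, and then $M$ large. Let $\rho=\rho_\eta$ if $\gamma>0$ and $\rho_\eta\ge1$, and let $\rho=0$ otherwise. If $\rho\le|y|\le\delta r$, then $v_y\ge c\eta|x|^{2-\beta}$, and

$$\Lambda(x,y)\ge c|x|^\beta-Cr^\beta-C\log|x|-C|x|^\beta/\eta\ge0.$$

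The candidate falls in this region if $\xi\cdot\mu_x\ge0$ and $0\le|\xi|-\rho/\sqrt{v_x}\le1$. That event has probability at least $c\exp(-C\rho^2|x|^{\beta-2})$. If $\rho\ne0$, then $1\le\rho\le r$, and

$$\rho^2|x|^{\beta-2}=\eta\rho^{2-\gamma}/h\le\eta\max(1,r^{2-\gamma})/h=\eta h^{-\kappa}.$$

(ii) Take $\eta$ small, and then $M$ so large that $\rho=\rho_\eta$ satisfies $2|\mu_x|\le\rho\le r$. We have

$$a_h(x)\le\mathsf P(|Y|>\rho)+\int_{|y|\le\rho}\frac{\pi(y)q(y,x)}{\pi(x)}\,dy. \tag{21}$$

The first term is at most $C\exp(-c\rho^2|x|^{\beta-2})$. In the integral, $c|x|^{-p}\le v_y\le C\eta|x|^{2-\beta}$ and $|x-\mu_y|\ge|x|/2$. So the integral is at most $|x|^C\exp((C-c/\eta)|x|^\beta)\le e^{-|x|^\beta}$, which obeys the same bound. ■

**Proof of Theorem 4.1:** (i) Lemmas 4.3 and 4.4(i) bound $a_h$ below except on $\delta_0r\le|x|\le Mr$. There, for $|\xi|\le1$ and $z=x/r$, we have $Y/r-e^{-k_\infty(z)}z\to0$ and $\log q(x,Y)=O(\log r)$. Since $R<1$, (18) and (19) give $\Lambda(x,Y)\ge cr^\beta$ uniformly. Thus (6) holds.

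(ii) We first find an open set, of $\pi$-measure in $(0,1/2]$, on which $a_h\le\exp(-ch^{-\kappa})$. If $0<\gamma\le2$, apply Lemma 4.4(ii) on $\{Mr<|x|<2Mr\}$, where $\rho_\eta\asymp r$. If $\gamma>2$, apply it on $\{1<\rho_\eta<2\}$, where $|x|\asymp h^{-1/(\beta-2)}\gg r$.

If $\gamma=0$ and $\beta>\beta_c$, choose $z$ with $R(\beta,k_\infty(z))>1$. Then $I\le-c$ on the product of two small balls, centered at $z$ and $e^{-k_\infty(z)}z$. For $x/r$ close to $z$, the point $Y/r$ misses the second ball with probability at most $e^{-cr^\beta}$. Splitting as in (21) and using (18), we get $a_h(x)\le e^{-cr^\beta}$, and here $r^\beta=h^{-\kappa}$.

In each case, the indicator of the open set, used as a test function, gives $\mathrm{Gap}_h\le2\exp(-ch^{-\kappa})$. (This use of holding probabilities follows Roberts and Tweedie (1996b); see also Brown and Jones (2022).) By (17), it remains to prove $T_h\le\exp(Ch^{-\kappa})$.

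Take $\delta_0,a_0$ from Lemma 4.3, and fix $V$ and $D$ as in Lemma 3.3(ii), with $k_*(l)=ce^{pl/\beta}$. Then $W=\sup G-V\asymp(1+|x|)^{-p}$. Let $\tau$ be the hitting time of $D\cup\{|x|>\delta_0r\}$. Before $\tau$ we have $P_hW\ge W+ch$, so optional stopping gives

$$\mathsf E_x\tau\le C/h,\qquad W(x)\le C\,\mathsf P_x(\tau=\tau_D)+C\delta_0^{-p}h.$$

For a small fixed $\delta$, it follows that $\mathsf P_x(\tau=\tau_D)\ge ch$ whenever $|x|\le\delta r$.

From any $|x|>\delta_0r$, the chain enters $\{|y|\le\delta r\}$ in one step with probability at least $\exp(-Ch^{-\kappa})$. For $|x|\ge Mr$ this is Lemma 4.4(i). For $|x|\le Mr$ and $\delta r/2\le|y|\le\delta r$, the scaling behind (18) shows that both $q(x,y)$ and $\pi(y)q(y,x)/\pi(x)$ are at least $e^{-Cr^\beta}$, and $r^\beta\le h^{-\kappa}$.

Now run the chain until $\tau$, take one step, and run it until $\tau$ again. From any starting point this cycle has mean length at most $C/h$, and visits $D$ with probability at least $\exp(-Ch^{-\kappa})$. Hence $\sup_x\mathsf E_x\tau_D\le\exp(Ch^{-\kappa})$. From $D$ the chain comes within $1/8$ of $\pi$ in $C/h$ steps, by Lemma 3.2 and Dini's theorem. Markov's inequality gives the bound on $T_h$. ■

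## 5. Removing the Trap with $t$ Noise

With normal noise the cost of the reverse move is quadratic in its length, and competes with the gain in $\log\pi$. With $t$ noise it is only logarithmic. Stramer and Tweedie introduced this noise to handle $\beta\le2$, but it also repairs the light-tailed case.

**THEOREM 5.1.** *Assume B1, and let the noise be $t$ with $\nu>2$. Then all the conclusions of Theorem 3.1 hold. If $U(x)\ge|x|^{1+\delta}$ for some $\delta>0$ and all large $|x|$, they also hold when the cap is applied at every $x$.*

**Proof:** We verify (6). By Lemmas 3.2 and 3.3(i), it suffices to show that $\Lambda(x,Y)\ge0$ for $|\xi|\le1$ when $\theta$ and $|x|$ are large. Under these conditions (13)–(15) give $L(Y)\le L(x)-c(s\wedge1)$, and so

$$U(x)-U(Y)\ge c(s\wedge1)U(x)\ge c\,(\theta^2\wedge U(x)). \tag{22}$$

Since $\theta\ge1$, we have $h\ge|x|^{-C}$. Also $|Y|\le C|x|$. Hence $v_x$ and $v_Y$ lie in $[|x|^{-C},|x|^C]$, and $|\mu_Y|\le|x|^C$. The $t$ density has polynomial tails, so

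$$\log\frac{q(Y,x)}{q(x,Y)}\ge-C\log|x|. \tag{23}$$

Fix a small $s_2>0$. If $s\ge s_2$, then (22) outweighs (23), because $U$ grows at least like a power of $|x|$.

If $s<s_2$, then $Y\in B_x$ and the cap is inactive on $B_x$. In (8) we then have $\omega\asymp1$ and $|\omega Z+m_Y|\le C\theta$. So the right side of (23) may be replaced by $-C\log\theta$, which is outweighed by the gain $c\theta^2$. This proves (6).

Finally, suppose that $U\ge|x|^{1+\delta}$ and the cap is applied everywhere. It can be active on $B_x$ only if $h\sigma^2(x)\ge c$, which by (5) implies $\theta\ge c|x|^\delta$. Lemmas 3.2 and 3.3(i) are therefore unaffected, and (13)–(15) use only upper bounds on $v_x$. Where the cap is active on $B_x$, (22) outweighs (23). ■

## 6. Summary and Examples

Table 1 collects the results under B2.

*Table 1.* Worst-case mixing time as $h\to0$, in any fixed dimension.

| Noise | $\beta$ | $\gamma$ | Mixing time | Reference |
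|---|---|---|---|---|
| Normal | $2<\beta<\beta_c$ | $0$ | $T_h\asymp1/h$ | Theorem 4.1(i) |
| Normal | $\beta>\beta_c$ | $0$ | $\log T_h\asymp h^{-\beta/(\beta-2)}$ | Theorem 4.1(ii) |
| Normal | $\beta>2$ | $0<\gamma<2$ | $\log T_h\asymp h^{-\beta/(\beta+\gamma-2)}$ | Theorem 4.1(ii) |
| Normal | $\beta>2$ | $\gamma\ge2$ | $\log T_h\asymp1/h$ | Theorem 4.1(ii) |
| $t$ | $\beta>0$ | $\gamma>2-\beta$ | $T_h\asymp1/h$ | Theorem 5.1 |

**Example 1: Polynomial potentials.** Let $\sigma=1$, and let $U$ be a polynomial whose leading homogeneous part is positive away from the origin. It need not be convex. The normal candidate keeps pace if the degree is $4$, $6$ or $8$, and is exponentially slow if the degree is $10$ or more. The $t$ candidate keeps pace for every such degree.

**Example 2: Nearly Gaussian tails.** Let $\sigma=1$ and $U(x)=|x|^2(\log|x|)^a$ for large $|x|$, with $a>1$. Then B2 fails, but B1 holds with $k_*(l)=cl^a$. The $t$ candidate therefore keeps pace.

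The traps of Theorem 4.1 lie where $\pi$ is very small. They affect guarantees that are uniform in the starting point, and may go unnoticed in a run started near the mode. We have not treated the normal candidate at $\gamma=0$, $\beta=\beta_c$, targets with polynomial tails, or a cap applied everywhere when $\beta\le1$. Nor have we tracked how the constants depend on $d$.
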